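# The proximal point algorithm with the Bures–Wasserstein semi-distance on second-order and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Huang, Lim and Chen proposed the squared Bures–Wasserstein distance as a proximal distance on the second-order cone. We prove that on a single second-order cone, with step sizes of divergent sum, the resulting algorithm minimizes every closed convex function that is bounded below on the cone and finite at an interior point. If a minimizer exists, the whole sequence converges to one and the objective gap is $o(1/\sigma_k)$, where $\sigma_k$ is the sum of the first $k$ step sizes. This holds although, in dimension at least three, the distance has no induced proximal distance. On every symmetric cone other than an orthant or a single second-order cone, the algorithm with bounded step sizes fails for some Lipschitz convex objective. On a product of second-order cones and half-lines, with suitable periodic step sizes, it fails even for a strictly feasible linear conic program.

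*2020 Mathematics Subject Classification.* 90C25, 65K05, 17C20.

*Key words and phrases.* Second-order cone, symmetric cone, proximal distance, convergence rate, self-contracted sequence.

## 1. Introduction

This paper concerns the convex program

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\mathcal K,\end{array}\tag{1.1}$$

where $\mathcal K$ is the cone of squares of a Euclidean Jordan algebra $\mathbb V$. Our standing assumption is:

**(A)** $f:\mathbb V\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous and convex, $\operatorname{dom}f$ meets $\operatorname{int}\mathcal K$, and $f_*:=\inf_{\mathcal K}f>-\infty$.

Given $x^0\in\operatorname{int}\mathcal K$ and step sizes $\alpha_k>0$, we study the iteration

$$x^k=\arg\min_{x\in\mathcal K}\left\{f(x)+\alpha_k^{-1}\,\mathrm d(x,x^{k-1})\right\},\qquad k\ge1,\tag{1.2}$$

with

$$\mathrm d(x,y)=\operatorname{tr}(x+y)-2F(x,y),\qquad F(x,y)=\operatorname{tr}\big(P(x^{1/2})y\big)^{1/2}.$$

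Here $P$ is the quadratic representation. For matrices, $\mathrm d$ is the squared Bures–Wasserstein distance [2].

Miao, Huang, Lim and Chen [15] showed that $\mathrm d$ is a proximal distance on the second-order cone. They proposed to use it in proximal algorithms and left the convergence rate for future work. Miao and Chen [14] then showed that it is a proximal distance on every symmetric cone. We know of no convergence theorem for (1.2), with general convex objectives and bounded step sizes, on any nonpolyhedral cone.

The axioms of a proximal distance ensure that the iterates exist and are interior. The convergence theory of Auslender and Teboulle [1] also needs an *induced proximal distance*: a finite function $H_0\ge0$, vanishing on the diagonal, such that

$$\langle c-x,\nabla_1\mathrm d(x,y)\rangle\le H_0(c,y)-H_0(c,x)\qquad(c,x,y\in\operatorname{int}\mathcal K).\tag{1.3}$$

Bregman distances have one. So does $\mathrm d$ on the orthant, where it is a $\varphi$-divergence [19].

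Convergence of the whole sequence in [1] requires further conditions at the boundary. For Bregman distances with a continuous Legendre kernel on a compact domain, such conditions force the domain to be a polytope [17]. On second-order cones, Pan and Chen [16] obtained convergence of the values and optimality of cluster points for a class of distance-like functions. The recent results on iterate convergence in [4] concern Bregman distances.

Iteration (1.2) also occurs elsewhere. It is dual to the basic multiplier iteration behind the solver PENNON [11], and its continuous-time counterpart for linear semidefinite programs is a Physarum dynamics studied in [8].

Write $\sigma_k=\alpha_1+\dots+\alpha_k$. We obtain three results.

- On a single second-order cone, if $\sigma_k\to\infty$, then $f(x^k)\to f_*$. If (1.1) has a solution, $x^k$ converges to a solution and $f(x^k)-f_*=o(1/\sigma_k)$ (Theorem 3.6). These are the asymptotic guarantees of the Euclidean proximal point algorithm [9], although (1.3) is impossible in dimension at least three (Corollary 4.4).
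- We determine all pairs of a symmetric cone and a step sequence for which (1.2) minimizes every objective satisfying (A) with bounded level sets (Theorem 4.3). With bounded steps, only orthants and single second-order cones qualify. Adding one nonnegative variable to a nonpolyhedral second-order cone already destroys the guarantee.
- Failure occurs for a linear second-order cone program, with suitable periodic steps that can be taken arbitrarily close to a constant (Theorem 4.5).

Section 2 describes the proximal step, Section 3 proves convergence, and Section 4 contains the counterexamples and the classification. Section 5 collects some remarks.

We use the trace inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ on $\mathbb V$, and $\|\cdot\|$ is the usual norm on $\mathbb R^m$. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. The space of real symmetric $2\times2$ matrices is $\mathcal S^2$, and $E_{11}=\operatorname{diag}(1,0)$. A *dyadic* number is an integer power of $2$.

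## 2. The proximal step associated with a symmetric cone

We refer to [7] for Euclidean Jordan algebras and denote the identity by $e$. The function $F$ is symmetric, and it is concave in each variable [3, 14, 15].

**Lemma 2.1.** *For $x,y\in\operatorname{int}\mathcal K$ there is a unique $t\in\operatorname{int}\mathcal K$ with $P(t)x=y$, and $\nabla_1\mathrm d(x,y)=e-t$. Under (A), problem (1.2) has a unique solution. This solution is interior and is characterized by*

$$x^{k-1}=P(e+h^k)x^k,\qquad e+h^k\in\operatorname{int}\mathcal K,\qquad h^k\in\alpha_k\,\partial f(x^k).\tag{2.1}$$

*Proof.* Put $s=P(y^{1/2})x$. The gradient of $2F(\cdot,y)=2\operatorname{tr}s^{1/2}$ is $t=P(y^{1/2})s^{-1/2}$. The fundamental formula gives
$$P(t)x=P(y^{1/2})P(s^{-1/2})s=y.$$
Conversely, $P(t)x=y$ implies $(P(x^{1/2})t)^2=P(x^{1/2})y$, which determines an interior $t$.

The function $\mathrm d(\cdot,y)$ is continuous and coercive on $\mathcal K$, so (1.2) has a solution. Since $(\det t)^2\det x=\det y$, its gradient blows up at the boundary. By [18, Theorems 23.8 and 26.1], solutions are interior and are characterized by (2.1). Between two solutions $\mathrm d(\cdot,y)$ would be affine and hence have constant gradient. Then $x=P(t)^{-1}y$ shows that they coincide. $\square$

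The values $f(x^k)$ are nonincreasing, and (2.1) gives

$$\alpha_k\big(f(x^k)-f(c)\big)\le\langle h^k,x^k-c\rangle\qquad(c\in\mathcal K).\tag{2.2}$$

On the orthant, $y_i=t_i^2x_i$. The relative entropy $\mathrm{KL}(c,x)=\sum_i(c_i\ln(c_i/x_i)-c_i+x_i)$ therefore satisfies the known inequality

$$\mathrm{KL}(c,y)-\mathrm{KL}(c,x)=\sum_i\big((t_i^2-1)x_i-2c_i\ln t_i\big)\ge2\langle t-e,x-c\rangle.\tag{2.3}$$

On the second-order cone $\mathcal K^n=\{(x_0,\bar x):x_0\ge\|\bar x\|\}$ we have $\operatorname{tr}x=2x_0$, $\det x=x_0^2-\|\bar x\|^2$ and $\langle x,y\rangle=2x^Ty$. With $\tilde x=(x_0,-\bar x)$, formula (2.2) and Proposition 3.3 of [15] give

$$F(x,y)^2=\langle x,y\rangle+2\sqrt{\det x\det y},\qquad t=\frac{y+\sqrt{\det y/\det x}\;\tilde x}{F(x,y)}.\tag{2.4}$$

The algebra of $\mathcal K^3$ is isomorphic to $\mathcal S^2$. There $P(T)Y=TYT$ and $\tilde Y=(\operatorname{tr}Y)I-Y$.

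## 3. Convergence on the second-order cone

In this section $\mathcal K=\mathcal K^n$. Call $c\in\mathcal K$ *admissible at step $k$* if $\langle h^k,c-x^k\rangle\le0$. Let $\mathcal C$ be the closed convex set of points admissible at every step. By (2.2), $x^j$ is admissible at step $k$ whenever $j\ge k$. Hence $\mathcal C$ contains every cluster point of $\{x^k\}$. It also contains every $c\in\mathcal K$ with $f(c)\le\inf_kf(x^k)$.

We first prove a substitute for (1.3) with an error term. The main task is then to show that the errors are summable.

For $x\in\mathcal K\setminus\{0\}$ put

$$r(x)=\operatorname{tr}x,\quad u(x)=\ln r(x),\quad p(x)=\frac{(\bar x,\sqrt{\det x})}{x_0},\quad X(x)=(u(x),p(x))\in\mathbb R^{n+1}.$$

Thus $p(x)$ is a unit vector, as in the hemisphere model of the Bures metric [10]. Its last coordinate $\mu(x)\in[0,1]$ vanishes exactly on the boundary of $\mathcal K$. A subscript $k$ denotes evaluation at $x^k$. Define $\theta_k=\mu_{k-1}/\mu_k$ and

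$$H(c,x)=\|p(x)-p(c)\|^2+2\Big(\frac{r(x)}{r(c)}-1-\ln\frac{r(x)}{r(c)}\Big),\qquad D=\min\{H,\tfrac14\}.$$

Up to absolute constant factors, $D(c,x)$ is comparable to $\min\{1,\|X(x)-X(c)\|^2\}$.

**Lemma 3.1.** *Let $c\ne0$ be admissible at step $k$. Put $w=\|p_k-p(c)\|^2$, $w'=\|p_{k-1}-p(c)\|^2$ and $\omega_k=F(x^k,x^{k-1})/r_{k-1}$.*

**(a)** *We have*
$$\theta_kw+4\Big(\sqrt{r_k/r_{k-1}}-1\Big)\Big(\frac{r_k}{r(c)}-1\Big)\le w'.\tag{3.1}$$

**(b)** *If $r_{k-1},r_k\ge r(c)/3$, then*
$$H(c,x^k)+\frac{4\omega_k}{r(c)}\langle h^k,x^k-c\rangle\le H(c,x^{k-1})+(1-\theta_k)w.$$

**(c)** *Both of the following hold:*
$$D(c,x^k)\le\max\{1,\theta_k^{-1}\}D(c,x^{k-1}),\qquad D(c,x^k)\le D(c,x^{k-1})+(1-\theta_k)^+w.$$

*Proof.* Write $\tau=r(c)$ and $p=(\bar p,\mu)$. By (2.4), $0<\omega_k\le\hat\omega:=\sqrt{r_k/r_{k-1}}$, and

$$t:=e+h^k=\frac{(1,\bar p_{k-1})+\theta_k(1,-\bar p_k)}{2\omega_k}.$$

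We have $1-\bar p_k^T\bar p(c)=w/2+\mu_k\mu(c)$, and likewise for $k-1$. Since $\theta_k\mu_k=\mu_{k-1}$, the terms containing $\mu(c)$ cancel in $\langle t,c\rangle$, leaving

$$\langle t,c\rangle=\frac{\tau}{4\omega_k}(4+\theta_kw-w').$$

Also $\langle t,x^k\rangle=\omega_kr_{k-1}$ by (2.4). Therefore

$$\frac{4\omega_k}{\tau}\langle h^k,c-x^k\rangle=\theta_kw-w'+Q(\omega_k),\qquad Q(\omega):=4-4\omega-\frac{4\omega(\omega r_{k-1}-r_k)}{\tau}.$$

Since $\mu_{k-1}>0$, we have $w'<4$. Admissibility gives $Q(\omega_k)\le w'<Q(0)$, and concavity of $Q$ then gives $Q(\hat\omega)\le Q(\omega_k)$. Thus

$$\theta_kw+Q(\hat\omega)+\frac{4\omega_k}{\tau}\langle h^k,x^k-c\rangle\le w',\qquad Q(\hat\omega)=4(\hat\omega-1)(r_k/\tau-1).\tag{3.2}$$

This proves (a).

The function $\Psi(v)=2v^{-2}-2+4\ln v$ is convex on $(0,\sqrt3]$. With $v_j=\sqrt{\tau/r_j}$, the hypothesis of (b) yields
$$Q(\hat\omega)=(v_k-v_{k-1})\Psi'(v_k)\ge\Psi(v_k)-\Psi(v_{k-1}).$$
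So (b) follows from (3.2).

For (c) we may assume $H(c,x^{k-1})<1/4$. Then $w'<1/4$ and $r_{k-1}>\tau/2$. If $r_k<\tau/3$, then $Q(\hat\omega)>\frac83(1-\sqrt{2/3})>\frac14$, contradicting (a). Hence (b) applies, and both inequalities follow because $w\le H(c,x^k)$. $\square$

The next lemma adapts the mean-width argument for self-contracted curves [5, 6, 13] to allow additive errors.

**Lemma 3.2.** *Let $X_0,\dots,X_N\in\mathbb R^m$ and $\varepsilon_k\ge0$ satisfy*
$$\|X_k-X_j\|\le\|X_{k-1}-X_j\|+\varepsilon_k\qquad(1\le k\le j\le N).$$
*Then $\sum_k\|X_k-X_{k-1}\|\le C_m\big(\operatorname{diam}\{X_k\}+\sum_k\varepsilon_k\big)$, where $C_m$ depends only on $m$.*

*Proof.* Let $L=2(m+2)$ and $Y_k=(X_k,L\sum_{l\le k}\varepsilon_l)$. Fix $k<i\le j$ and put $\varepsilon=\sum_{k<l\le i}\varepsilon_l$. Then $\|X_i-X_j\|\le\|X_k-X_j\|+\varepsilon$. The triangle inequality gives $\|Y_i-Y_k\|\le4\|Y_j-Y_k\|$, and squaring gives

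$$(Y_i-Y_k)^T(Y_j-Y_k)\ge-\varepsilon\|X_j-X_k\|\ge-L^{-1}\|Y_i-Y_k\|\,\|Y_j-Y_k\|.$$

Suppose $Y_{k+1}\ne Y_k$. Let $v$ be the point of least norm in the convex hull of the unit vectors $v_j=(Y_j-Y_k)/\|Y_j-Y_k\|$, $j>k$. Carathéodory's theorem gives $\|v\|^2\ge(m+2)^{-1}-L^{-1}=L^{-1}$. Hence $v^Tv_j/\|v\|\ge L^{-1/2}$ for all $j>k$. Every unit vector $\xi$ within $\frac12L^{-1/2}$ of $-v/\|v\|$ therefore satisfies

$$\xi^TY_k\ge\max_{j>k}\xi^TY_j+\tfrac18L^{-1/2}\|Y_{k+1}-Y_k\|.$$

Let $M_k$ be the average of $\max_{j\ge k}\xi^TY_j$ over the unit sphere. We obtain $M_k-M_{k+1}\ge c_m\|Y_{k+1}-Y_k\|$ with $c_m>0$. Sum over $k$, using $M_N=0$ and $M_0\le\operatorname{diam}\{Y_k\}$. $\square$

Until the end of Proposition 3.4, **fix $c\in\mathcal C\setminus\{0\}$ and assume $\inf_kr_k>0$.** Put

$$\mathcal T_k=\{c\}\cup\{x^j:j\ge k\},\qquad W_k=\big(\operatorname{diam}p(\mathcal T_k)\big)^2\le4.$$

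The sequence $W_k$ is nonincreasing, and each point of $\mathcal T_k$ is admissible at steps $1,\dots,k$. Scaling $c$ and all iterates by a common factor changes neither $h^k$, $p_k$ nor admissibility. So we may assume $r\ge1$ on $\mathcal T_0$.

Let $\ell_k=-\ln\mu_k\ge0$ and $a_k=\ell_k-\ell_{k-1}=\ln\theta_k$. We cut the steps into *blocks* $I_i=\{k_{i-1}+1,\dots,k_i\}$. Here $k_0=0$, and $k_i$ is the first index for which $\sum_{k\in I_i}|a_k|\ge1$. If there is no such index, the construction stops. Put

$$A_i^\pm=\sum_{k\in I_i}a_k^\pm,\qquad\rho_i=\min\Big\{1,\max_{k\in I_i}\|X_k-X_{k_{i-1}}\|\Big\}>0.$$

Call $I_i$ *sinking* if $A_i^-\le2A_i^+$. The steps before the last one contribute less than $1$ to $A_i^++A_i^-$. Hence a sinking block has $A_i^+\ge1/3$ and $A_i^-\le2$.

The next lemma says that, after a small sinking block, the sequence stays outside a ball and inside a paraboloid.

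**Lemma 3.3.** *There are $\rho_*\in(0,1)$ and $C$, depending only on $n$, with the following properties. Call a sinking block small if $\rho_i\le\rho_*$, and large otherwise.*

**(a)** *For every sinking block, $\|X(b)-X_{k_{i-1}}\|\ge\rho_i/C$ for all $b\in\mathcal T_{k_i}$.*

**(b)** *For every small block there are $m=m_i\in I_i$ and a number $\beta_i$ with $|\beta_i|\le C\rho_i$ such that*

$$e^{A_i^+}\|p(b)-p_m\|^2\le C\rho_i^2+\beta_i\Big(\frac{r_m}{r(b)}-1\Big)\qquad(b\in\mathcal T_m).\tag{3.3}$$

**(c)** *Let $0<\rho\le1$ and let $J$ be an interval. At most $C(1+|J|/\rho)$ small blocks satisfy $\rho<\rho_i\le2\rho$ and $u_{m_i}\in J$.*

*Proof.* (a) Lemma 3.1(c) and $A_i^-\le2$ give $D(b,x^k)\le e^2D(b,x^{k_{i-1}})$ for $k\in I_i$. Thus
$$\min\{1,\|X(b)-X_k\|\}\le C\|X(b)-X_{k_{i-1}}\|,$$
and the triangle inequality proves (a).

(b) We first bound the length $L$ of the block, which is the sum of $L_k=\|X_k-X_{k-1}\|$ over $I_i$. For $k\le j$ in $I_i$, put $\delta=u_k-u_{k-1}$ and $s=u_k-u_j$. Then

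$$4(e^{\delta/2}-1)(e^s-1)\ge2\delta s-C\rho_i|\delta s|\ge s^2-(s-\delta)^2-C\rho_i|\delta s|.$$

Apply (3.1) to $x^j$ and use $1-\theta_k\le a_k^-$. This gives

$$\|X_k-X_j\|^2-\|X_{k-1}-X_j\|^2\le C\rho_i(a_k^-+L_k)\|X_k-X_j\|.$$

So Lemma 3.2 applies with $\varepsilon_k=C\rho_i(a_k^-+L_k)$, and yields $L\le C\rho_i(1+L)$. If $\rho_*$ is small enough, then $L\le C\rho_i$.

Next, $\sum_{k\in I_i}(\theta_k-1)^+\ge\max\{1/3,e^{A_i^+-1}-1\}\ge e^{A_i^+}/(4e)$. Hence some $m\in I_i$ has $\theta_m>1$ and

$$\eta:=\frac{L_m}{\theta_m-1}\le C\rho_ie^{-A_i^+}.$$

For $b\in\mathcal T_m$, use (3.1) at step $m$ together with $w'\le w+2L_m\sqrt w+L_m^2$. Divide by $\theta_m-1$ and apply $2\eta\sqrt w\le w/2+2\eta^2$. The result is

$$w\le4\eta^2+2\eta L_m-\frac{8(\sqrt{r_m/r_{m-1}}-1)}{\theta_m-1}\Big(\frac{r_m}{r(b)}-1\Big).$$

Since $|\sqrt{r_m/r_{m-1}}-1|\le CL_m$, multiplication by $e^{A_i^+}$ proves (b).

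(c) It suffices to treat $|J|\le\rho$. Apply (3.3) to the first block under consideration, with $b=x^{m_j}$ for each later one. All the starting points $X_{k_{j-1}}$ then lie in a ball of radius $C\rho$. By (a) they are $\rho/C$-separated, so their number is bounded in terms of $n$. $\square$

**Proposition 3.4.** *If $c\in\mathcal C\setminus\{0\}$ and $\inf_kr_k>0$, then $\{x^k\}$ is bounded and $\sum_k(1-\theta_k)^+W_k<\infty$.*

*Proof.* Let $S_N=\sum_{k\le N}(1-\theta_k)^+W_k$ and $\Gamma=\max_{k\le N}r_k$. Let $\Sigma_N$ be the sum of $A_i^+W_{k_i}$ over the sinking blocks with $k_i\le N$.

*Step 1: reduction to sinking blocks.* Summation by parts gives

$$\sum_{i\ge1,\ k_i\le N}W_{k_i}(A_i^--A_i^+)=\sum_{i\ge1,\ k_i\le N}W_{k_i}(\ell_{k_{i-1}}-\ell_{k_i})\le4\ell_0.$$

Nonsinking blocks have $A_i^--A_i^+\ge1/3$, and sinking blocks have $A_i^+\ge1/3$. Hence the sum of $W_{k_i}$ over all these blocks is at most $12\ell_0+6\Sigma_N$.

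Since $(1-\theta_k)^+\le\min\{1,a_k^-\}$, these numbers sum to at most $2$ on a block or on an unfinished block. Bounding $W_k$ by its value at the start of the block, we obtain

$$S_N\le8+24\ell_0+12\Sigma_N.\tag{3.4}$$

*Step 2: for each $R\ge1$, the small blocks with $r_{m_i}\le R$ have a finite total contribution.* Constants in this step depend on $n$ and $R$. By (3.3), every small block satisfies

$$e^{A_i^+}W_{k_i}\le C(\rho_i^2+|\beta_i|r_{m_i}).\tag{3.5}$$

Fix an integer $j\ge0$. Among the blocks under consideration, keep those with $j\le A_i^+<j+1$, and put $V_i=e^jW_{k_i}$. These numbers are nonincreasing, and $V_i\le C_0(\rho_i^2+|\beta_i|)$. We show that $\sum V_i\le C$ independently of $j$. This suffices, because $\sum_j(j+1)e^{-j}<\infty$.

Group the blocks with $V_i>0$ by dyadic $v,\rho$, according to $v<V_i\le2v$ and $\rho<\rho_i\le2\rho$. A nonempty group has $v\le C\rho\le C$.

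If $8C_0\rho^2>v$, the group has at most $C/\rho$ members by Lemma 3.3(c). For fixed $v$, all such groups contribute at most $C\sqrt v$ to $\sum V_i$.

If $8C_0\rho^2\le v$, then $|\beta_i|\ge v/(2C_0)$. Put $z=1/r$, and let $[\underline z_k,\overline z_k]\subset[0,1]$ be the smallest closed interval containing $z(\mathcal T_k)$. By (3.3),
$$\beta_ir_m\big(z(b)-z_m\big)\ge-C\rho^2\qquad(b\in\mathcal T_m,\ m=m_i).$$
So $z_m$ lies within $C\rho^2/v$ of $\underline z_m$ or of $\overline z_m$.

Let $\Delta_v$ be the sum of the oscillations of these two endpoints over the blocks with $v<V_i\le2v$. The endpoints and the $V_i$ are monotone, so $\sum_v\Delta_v\le2$. The points $z_{m_i}\in[1/R,1]$ of our group lie in two intervals of total length at most $\Delta_v+C\rho^2/v$. By Lemma 3.3(c), the group contributes at most

$$Cv\Big(1+\frac{\Delta_v}{\rho}+\frac{\rho}{v}\Big)\le C\Big(\frac{v\Delta_v}{\rho}+\rho\Big).$$

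The sum over dyadic $\rho\in[v/C,C\sqrt v]$ is at most $C(\Delta_v+\sqrt v)$. Summing over dyadic $v\le C$ finishes the step.

*Step 3: large blocks.* By Lemma 3.3(a), at most $C(1+\ln\Gamma)$ large blocks have $k_i\le N$. At the last step $k=k_i$ of such a block, (3.1) gives $\theta_k\|p_k-p(b)\|^2\le4+4\Gamma$ for $b\in\mathcal T_k$. Since $e^{A_i^+}\le e\max\{1,\theta_k\}$, we get $e^{A_i^+}W_{k_i}\le C\Gamma$. For every block, $W_{k_i}\le4$ implies

$$A_i^+W_{k_i}\le C\big(e^{A_i^+}W_{k_i}\big)^{2/3}.\tag{3.6}$$

Thus large blocks contribute at most $C\Gamma^{2/3}(1+\ln\Gamma)$ to $\Sigma_N$. Steps 1–3 prove summability if $\{r_k\}$ is bounded.

*Step 4: boundedness.* Suppose $\sup_kr_k=\infty$, and take $R=2r(c)$. Consider a small block with $r_{m_i}>R$ and $k_i\le N$. Letting $r(b)\to\infty$ in (3.3) gives $\beta_i\le C\rho_i^2$. Taking $b=c$ gives $\beta_i\ge-C\rho_i^2$. By (3.5) and (3.6), the block contributes at most $C\rho_i^{4/3}\Gamma^{2/3}$.

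There are at most $C(1+\ln\Gamma)/\rho$ such blocks at each dyadic scale $\rho$, and $\sum_\rho\rho^{1/3}<\infty$. Together with Steps 1–3, this gives

$$S_N\le C'\,\Gamma^{2/3}(1+\ln\Gamma),\tag{3.7}$$

with $C'$ independent of $N$.

Let $M=\max\{r_0,r(c)\}$, and choose $N$ with $r_N=\Gamma>4M$. Let $l<N$ be the last index with $r_l\le M$. Then $M<r_{l+1}\le4M$ by (3.1). Summing Lemma 3.1(b) over $l+1<k\le N$ gives $H(c,x^N)\le C''+S_N$, with $C''$ independent of $N$. The left side grows linearly in $\Gamma$, which contradicts (3.7) as $\Gamma\to\infty$. $\square$

**Proposition 3.5.** *If $\mathcal C\neq\emptyset$, then $\{x^k\}$ converges, and $\sum_k\langle h^k,x^k-c\rangle<\infty$ for every $c\in\mathcal C$.*

*Proof.* By (2.1),

$$r_{k-1}=\langle(e+h^k)^2,x^k\rangle\ge r_k+2\langle h^k,x^k\rangle.$$

So if $0\in\mathcal C$, then $r_k$ is nonincreasing and the series for $c=0$ converges.

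Suppose first that $\inf_kr_k=0$. Then $0$ is a cluster point, so $0\in\mathcal C$ and $r_k\downarrow0$. It remains to exclude a nonzero $c\in\mathcal C$. For such a point put $B_k=\|p_k-p(c)\|^2/\mu_k$. For large $k$, (3.1) gives

$$0\le2\big(1-\sqrt{r_k/r_{k-1}}\big)\le\mu_{k-1}(B_{k-1}-B_k)\le B_{k-1}-B_k.$$

These terms are summable. Hence $\prod_k\sqrt{r_k/r_{k-1}}>0$, a contradiction.

Now suppose that $\inf_kr_k>0$. The sequence is bounded, either because $0\in\mathcal C$ or by Proposition 3.4. Let $x^*$ be a cluster point, so that $x^*\in\mathcal C\setminus\{0\}$. Proposition 3.4 for $c=x^*$ and Lemma 3.1(c) show that $D(x^*,x^k)$ is nonincreasing up to summable errors. It has a subsequence tending to $0$, so $x^k\to x^*$. In particular $\omega_k\to1$.

Given $c\in\mathcal C$, choose $\varepsilon\in(0,1)$ so that $c'=(1-\varepsilon)x^*+\varepsilon c$ has $r(c')<3r(x^*)$. Lemma 3.1(b) applies to $c'$ for all large $k$. With Proposition 3.4 for $c'$, it gives $\sum_k\langle h^k,x^k-c'\rangle<\infty$. Finally,
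$$0\le\varepsilon\langle h^k,x^k-c\rangle\le\langle h^k,x^k-c'\rangle.\qquad\square$$

**Theorem 3.6.** *Let $\mathcal K=\mathcal K^n$, let $f$ satisfy (A), and suppose $\sigma_k\to\infty$. For every $x^0\in\operatorname{int}\mathcal K^n$, the sequence (1.2) has the following properties.*

**(a)** $f(x^k)\to f_*$.

**(b)** *If (1.1) has a solution, then $x^k$ converges to a solution, and*
$$\sum_k\alpha_k\big(f(x^k)-f_*\big)<\infty,\qquad f(x^k)-f_*=o(1/\sigma_k).$$

**(c)** *If (1.1) has no solution, then $\|x^k\|\to\infty$.*

*Proof.* If some $c\in\mathcal K$ had $f(c)<\lim_kf(x^k)$, then $c\in\mathcal C$, and (2.2) with Proposition 3.5 would contradict $\sigma_k\to\infty$. This proves (a). By lower semicontinuity every cluster point is a solution, which proves (c).

A solution belongs to $\mathcal C$. So Proposition 3.5 and (2.2) give the convergence and summability in (b). The gaps $\delta_k=f(x^k)-f_*$ decrease to $0$, and $\sigma_k\delta_k\le\sigma_l\delta_k+\sum_{j>l}\alpha_j\delta_j$ for $k>l$. Let $k\to\infty$ and then $l\to\infty$. $\square$

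**Remark 3.7.** The rate is asymptotic, and we do not claim a constant uniform in $f$. Its exponent cannot be improved. For $f=|\operatorname{tr}x|^q/q$ with $q>1$ and $\alpha_k=1$, we have $r_{k-1}=(1+r_k^{q-1})^2r_k$. Hence $r_k^{1-q}-r_{k-1}^{1-q}\to2(q-1)$, and $f(x^k)$ has order $k^{-q/(q-1)}$.

## 4. Failure on the other symmetric cones

The first counterexample uses the fact that the Bures–Wasserstein metric is not a Hessian metric. This obstruction is known from the comparison of matrix factorization with mirror descent [12]. We need it in the following form, where a dot denotes the derivative.

**Lemma 4.1.** *There are smooth periodic maps $\Lambda,G:\mathbb R\to\mathcal S^2$ with*
$$\Lambda\succ0,\qquad G_{11}\equiv-1,\qquad G\Lambda+\Lambda G+2\dot\Lambda=10\Lambda.$$

*Proof.* Put $\mu=e^{-2-\sin t}$, $p_1=\frac12\cos t$ and $p_2=(1-\mu^2-p_1^2)^{1/2}$. Define

$$N=\begin{pmatrix}p_1&p_2\\p_2&-p_1\end{pmatrix},\qquad\Lambda=I+N,\qquad S=\dot N+\frac{\dot\mu}{\mu}(I-N).$$

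Since $N^2=(1-\mu^2)I$, we have $\Lambda\succ0$ and $S\Lambda+\Lambda S=2\dot\Lambda$. The entry $S_{11}=-\frac12\sin t-\cos t+\frac12\cos^2t$ has mean $1/4$.

Multiplying $\Lambda$ by $e^{\phi}$ adds $\dot\phi I$ to $S$, so a periodic $\phi$ makes $S_{11}\equiv1/4$. Running through the curve $24$ times faster makes $S_{11}\equiv6$. Take $G=5I-S$. $\square$

**Proposition 4.2.** *Suppose $\mathcal K$ is neither an orthant nor a single second-order cone, up to Jordan isomorphism. For every $\bar\alpha>0$ there are a Lipschitz convex $f:\mathbb V\to\mathbb R$, with bounded level sets on $\mathcal K$, and a nonempty open set $\mathcal U\subset\operatorname{int}\mathcal K$ such that*
$$f(x^k)>0>f_*\quad\text{for all }k,$$
*whenever $x^0\in\mathcal U$ and all $\alpha_k\le\bar\alpha$.*

*Proof.* Algebras of rank at most two give the half-line and the second-order cones. So the rank is $\nu+2$ with $\nu\ge1$. Since $\mathcal K$ is not an orthant, two members $c_1,c_2$ of a Jordan frame have a nonzero joint Peirce space. It contains an element $\zeta$ with $\zeta^2=c_1+c_2$ [7, Chapter IV].

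The span $\mathbb V'$ of $c_1,c_2,\zeta,e-c_1-c_2$ is a subalgebra isomorphic to $\mathcal S^2\times\mathbb R$, with inner product $\langle(B,a),(Y,s)\rangle=\operatorname{tr}(BY)+\nu as$. Write the orthogonal projection of $x$ onto $\mathbb V'$ as $(Y,1+\xi)$. It is positive semidefinite for $x\in\mathcal K$, and positive definite for interior $x$. For $t\in\mathbb V'$, the self-adjoint map $P(t)$ preserves $\mathbb V'$, and hence commutes with this projection.

Let $\mathcal A$ be the closure of $\{(G(\ln a),a):0<a\le1\}$. Let $M$ exceed the maximum of the operator norm of $G$. Define

$$f_1(x)=\max_{(B,a)\in\mathcal A}\Big\{\operatorname{tr}(BY)+\nu\Big(a\xi-\frac{a^2}2\Big)\Big\}+M(\operatorname{tr}x-5\nu)^+.$$

This function is Lipschitz, convex and coercive on $\mathcal K$. Its value at $(E_{11},1)$ is $-1$. Put

$$\mathcal U=\{x\in\operatorname{int}\mathcal K:\ 0<\xi<\xi_0,\ \operatorname{tr}(\Lambda(\ln\xi)Y)<\xi^4\}.$$

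This set is open and nonempty, and $Y=O(\xi^4)$ on it. For small $\xi_0$ we have $\operatorname{tr}x\le2\nu$ on $\mathcal U$, and the choice $a=\xi$ shows that $f_1>0$ there.

We claim that, for small $\xi_0$ and $\eta_0$, a proximal step for $f_1$ of size $\eta\le\eta_0$ maps $\mathcal U$ into itself. The proposition then follows with $f=(\eta_0/\bar\alpha)f_1$.

Let $x'\in\mathcal U$ be the old point and $x$ the new one. The subgradients of $f_1$ are bounded, so (2.1) gives $\operatorname{tr}x\le4\nu$ for small $\eta_0$. The last term of $f_1$ is therefore inactive, and

$$Y'=(I+\eta\bar B)Y(I+\eta\bar B),\qquad1+\xi'=(1+\eta\bar a)^2(1+\xi),$$

where $(\bar B,\bar a)$ is a convex combination of pairs attaining the maximum at $x$. In particular $\xi\le\xi'$ and $Y=O(\xi'^4)$.

Comparison with $a=\xi^+$ shows that each maximizing pair has $|a-\xi^+|=O(\xi'^2)$. It follows that $\xi'-\xi=O(\eta\xi')$, so $\xi\ge\xi'/2>0$. With $\omega=\ln\xi$ and $\omega'=\ln\xi'$ we now have

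$$\bar a=\xi+O(\xi^2),\qquad\bar B=G(\omega)+O(\xi),\qquad\omega'-\omega=2\eta+O(\eta\xi+\eta^2).$$

By Lemma 4.1,

$$e^{-4(\omega'-\omega)}(I+\eta\bar B)\Lambda(\omega')(I+\eta\bar B)=(1+2\eta)\Lambda(\omega)+O(\eta\xi+\eta^2)\succeq\Lambda(\omega)$$

when $\xi_0$ and $\eta_0$ are small. Taking the inner product with $Y$ gives

$$\xi^{-4}\operatorname{tr}(\Lambda(\omega)Y)\le\xi'^{-4}\operatorname{tr}(\Lambda(\omega')Y')<1.$$

Thus $x\in\mathcal U$. $\square$

**Theorem 4.3.** *Fix a symmetric cone $\mathcal K$ and positive step sizes $\{\alpha_k\}$. The following are equivalent.*

**(a)** *For every $f$ satisfying (A) with bounded level sets on $\mathcal K$, and every $x^0\in\operatorname{int}\mathcal K$, we have $f(x^k)\to f_*$.*

**(b)** *Either $\sup_k\alpha_k=\infty$, or $\sigma_k\to\infty$ and $\mathcal K$ is, up to Jordan isomorphism, an orthant or a single second-order cone.*

*Proof.* Assume (b). Bounded level sets make $\{x^k\}$ bounded. For a solution $c$, (1.2) gives $f(x^k)-f_*\le\mathrm d(c,x^{k-1})/\alpha_k$. Since the values are monotone, this settles unbounded steps. The orthant follows by summing (2.2) and (2.3), and the second-order cone is Theorem 3.6.

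Assume (b) fails. If $\sum_k\alpha_k<\infty$, take $f=\operatorname{tr}$. Then $x^k=x^{k-1}/(1+\alpha_k)^2$ does not tend to $0$. Otherwise Proposition 4.2 applies. $\square$

**Corollary 4.4.** *For $n\ge3$, the function $\mathrm d$ on $\mathcal K^n$ has no induced proximal distance. In particular, it is not a Bregman distance.*

*Proof.* If (1.3) held on $\mathcal K^n$, adding (2.3) would give it on $\mathcal K^n\times\mathbb R_+$. With constant steps, summing (2.2) would yield $\lim_kf(x^k)\le f(c)$ for every interior $c$. This contradicts Proposition 4.2. $\square$

The objective in Proposition 4.2 oscillates by design. In the last example the data are linear, and the oscillation comes from the step sizes.

**Theorem 4.5.** *Let $J\subset(0,\infty)$ be a compact interval of positive length. There are a strictly feasible linear conic program over $\mathbb R_+^5\times(\mathcal K^3)^4$, with bounded level sets, and a sequence of step sizes in $J$ of period four, with the following property. From a nonempty relatively open set of strictly feasible starting points, (1.2) converges to a nonoptimal point. Here $f$ is the linear cost plus the indicator function of the equality constraints.*

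*Proof.* Identify $\mathcal K^3$ with the positive semidefinite cone in $\mathcal S^2$. The variables are $s_0,\dots,s_4\ge0$ and $U_1,U_2,U_3,Y\succeq0$. The program is

$$\begin{array}{ll}\min&\gamma s_0+s_1+s_2+s_3+\operatorname{tr}(G_0Y)\\[2pt]\text{s.t.}&U_i=\begin{pmatrix}1&s_{i-1}\\s_{i-1}&s_i-\operatorname{tr}(G_iY)\end{pmatrix}\ (i=1,2,3),\qquad s_4=1-\operatorname{tr}Y.\end{array}$$

For $\gamma>0$ its level sets are bounded.

*The data.* Choose $\gamma>0$ so small that $2(1+\alpha\gamma)^8<2+\alpha$ and $(1+\alpha\gamma)^{64}<2$ on $J$. The polynomials

$$q_0(\alpha)=1,\qquad q_i(\alpha)=1-\frac{(1+\alpha\gamma)^{2^i}-1}{\alpha}\quad(i=1,2,3)$$

have degrees $0,1,3,7$. So we can choose $\alpha_1,\dots,\alpha_4\in J$ for which the matrix $(q_i(\alpha_j))$ is invertible. Repeat these steps periodically. Let

$$T_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad T_2=\begin{pmatrix}1&0\\0&1/4\end{pmatrix},\quad T_3=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\quad T_4=\begin{pmatrix}1&0\\0&16\end{pmatrix}.$$

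The product
$$T_4^{-1}T_3^{-1}T_2^{-1}T_1^{-1}=\begin{pmatrix}0&2\\-1/8&3/16\end{pmatrix}$$
has spectral radius $1/2$. Fix $\varepsilon>0$ so small that the matrices $\hat T_j=T_j-\varepsilon\alpha_jE_{11}$ are positive definite and $B=\hat T_4^{-1}\cdots\hat T_1^{-1}$ has spectral radius less than $2/3$. Define $G_0,\dots,G_3$ by

$$I+\alpha_j\sum_{i=0}^3q_i(\alpha_j)G_i=\hat T_j\qquad(j=1,\dots,4).$$

Then $(G_0)_{11}=-\varepsilon$ and $(G_i)_{11}=0$ for $i\ge1$. The point $s=0$, $U_i=Y=E_{11}$ is therefore feasible with cost $-\varepsilon$.

*Local coordinates.* For feasible points with $s_0>0$, use
$$\zeta=(s_0,\zeta_1,\zeta_2,\zeta_3,Z),\qquad\zeta_i=\det U_i/s_0^8,\qquad Z=Y/s_0^8.$$
The constraints give $s_i=s_0^{2^i}\phi_i(\zeta)$ for $i\le3$, where

$$\phi_0=1,\qquad\phi_i=\phi_{i-1}^2+s_0^{8-2^i}\big(\zeta_i+\operatorname{tr}(G_iZ)\big).$$

Thus all variables are polynomials in $\zeta$, and $\phi_i(0)=1$. Every small $\zeta$ with $s_0,\zeta_i>0$ and $Z\succ0$ gives a strictly feasible point. The point given by $\zeta=0$ has cost $0$ and is not optimal.

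*One step.* Let primes denote the old point. We look for the new point in the form

$$s_0=\tau_0^{-2}s_0',\qquad\zeta_i=\tau_0^{16}\varrho_i^{-2}\zeta_i',\qquad Z=\tau_0^{16}T^{-1}Z'T^{-1},\tag{4.1}$$

with unknowns $\tau_0,\varrho_i>0$ and $T\succ0$. The components of the element $t$ of Lemma 2.1 belonging to $s_0$ and $Y$ are $\tau_0$ and $T$. Using (2.4) for the matrices, those belonging to $s_i$ $(1\le i\le3)$, $s_4$ and $U_i$ are

$$\tau_i=\tau_0^{2^i}\sqrt{\frac{\phi_i(\zeta')}{\phi_i(\zeta)}},\qquad\tau_4=\sqrt{\frac{s_4'}{s_4}},\qquad R_i=\frac{U_i'+\varrho_i\tilde U_i}{\sqrt{\operatorname{tr}(U_iU_i')+2\varrho_i\det U_i}}.$$

These expressions are smooth in $\zeta'$ and the unknowns near $\zeta'=0$. At $\zeta'=0$ they equal $\tau_0^{2^i}$, $1$ and $\operatorname{diag}(1,\varrho_i)$.

Differentiate the proximal objective with respect to the free variables $s_0,\dots,s_3,Y$. With $R_4=0$, the optimality conditions are

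$$\begin{aligned}\tau_0&=1+\alpha\gamma-2(R_1)_{12},\\(R_i)_{22}&=2+\alpha-\tau_i-2(R_{i+1})_{12}\qquad(i=1,2,3),\\T&=\tau_4I+\alpha G_0+\textstyle\sum_{i=1}^3\big((R_i)_{22}-1\big)G_i.\end{aligned}$$

At $\zeta'=0$ and $\alpha=\alpha_j$, this system is triangular in $(\tau_0,\varrho,T)$ with identity diagonal. Its solution is

$$\tau_0=1+\alpha_j\gamma,\qquad\varrho_i=1+\alpha_jq_i(\alpha_j)>\tau_0^8,\qquad T=\hat T_j.\tag{4.2}$$

The implicit function theorem gives a smooth solution for small $\zeta'$. It preserves the conditions $s_0,\zeta_i>0$ and $Z\succ0$, so by convexity it gives the proximal point. Hence the step extends to a smooth map near $\zeta'=0$ that fixes $0$. Its derivative there is (4.1) with the values (4.2).

*One period.* Over four steps, the derivative contracts $s_0$ and each $\zeta_i$. It sends $Z$ to $\kappa BZB^T$ with $\kappa<2$, a map of spectral radius less than $8/9$. So $0$ is an attracting fixed point of the period map, and $\zeta^k\to0$ for all sufficiently small initial $\zeta$ with $s_0,\zeta_i>0$ and $Z\succ0$. $\square$

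## 5. Concluding remarks

The algorithm proposed in [15] converges in the setting for which it was proposed. With bounded steps, that guarantee extends to no other nonpolyhedral symmetric cone.

Theorem 3.6 also applies to a multiplier method. Consider a feasible problem $\min\{\varphi(\xi):A(\xi)\in\mathcal K^n\}$, with $\varphi$ finite and convex and $A$ affine. The exact, undamped hyperbolic penalty iteration underlying [11] is

$$\xi^k\in\arg\min\Big\{\varphi(\xi)+\alpha_k^{-1}\big\langle x^{k-1},(e+\alpha_kA(\xi))^{-1}\big\rangle\Big\},\qquad x^k=P\big(e+\alpha_kA(\xi^k)\big)^{-1}x^{k-1}.$$

The minimum is taken over $e+\alpha_kA(\xi)\in\operatorname{int}\mathcal K^n$ and is assumed to be attained. Its optimality condition says that $\xi^k$ minimizes $\varphi-\langle x^k,A(\cdot)\rangle$. So (2.1) holds for the dual objective $f(x)=\sup_\xi\{\langle x,A(\xi)\rangle-\varphi(\xi)\}$. If a dual solution exists, the multipliers therefore converge to one for every fixed penalty parameter, without a nondegeneracy or second-order assumption.

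Two questions are not settled here.

- Can the step sizes in Theorem 4.5 be taken constant?
- On $\mathcal K^n$, what is the best nonasymptotic bound for a prescribed class of objectives, such as Lipschitz functions, and how does it depend on $n$?
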